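# Sketching Undoes Overparameterization in Federated LoRA: Asymptotically Sharp Thresholds for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated sketching LoRA (FSLoRA) trains a rank-$r$ adapter while each client handles a random subset of its rank-one components. Its existing analysis concerns stationarity of a sketched objective. We ask whether a large global rank can turn stationarity into optimality, as it does without sketching. For a smooth, strongly convex loss with condition number $\kappa$ and a rank-one minimizer, unsketched LoRA has no spurious local minimum when $\kappa<1+2\sqrt r$.

We show that sketching removes this benefit. For clients with fixed ranks and a common rank-one minimizer, the threshold tends to exactly $3$ as $r\to\infty$, which is its value at rank one. For every $r\ge5$, it is at most an absolute constant as soon as one client omits one component. The algorithm itself is affected: for every $\kappa>3$, there is a quadratic loss on which FSLoRA, with a small random initialization and sufficiently small steps, has an error floor independent of $r$ with probability tending to one. For a common minimizer of rank $\rho$, we also determine when a local minimum can be uncorrelated with it. This threshold is $(2+o(1))\sqrt{k/\rho}$, where $k$ is the harmonic mean of the client ranks, $r\to\infty$ through powers of two, and then $k/\rho\to\infty$.

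## 1 Introduction

Low-rank adaptation (LoRA) represents a fine-tuning update as a product $BA$ (Hu et al., 2022). In a federated system, the rank that a client can afford depends on its hardware. Fang et al. (2025) address this with FSLoRA. The server stores factors of rank $r$, and in each round client $i$ trains $k_i$ randomly chosen components. The global rank can therefore grow while the local training cost stays fixed.

Their convergence theorem bounds the average squared gradient of a nonconvex sketched objective. A natural improvement would guarantee the quality of the resulting adapter. For unsketched factorizations, such guarantees follow from overparameterization: enough rank removes all spurious local minima (Zhang, 2022; McRae & Zhang, 2026). Since FSLoRA makes rank inexpensive, it appears well placed to use this principle.

**Challenges.** The unsketched objective is invariant under $(B,A)\mapsto(BR,R^{-1}A)$ for invertible $R$. This symmetry lets components combine to release an unused direction, along which the loss can decrease. Sketching breaks the symmetry, so the existing arguments do not apply. Moreover, a spurious minimum need not be reached from a random initialization, and a few misplaced components may have a vanishing effect as $r$ grows. A lower bound for the algorithm must address both issues.

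### 1.1 Contributions

Let $k<r$ be the harmonic mean of the client ranks, and let $q=(r-k)/(r-1)$. Our positive results cover smooth, strongly convex client losses with a common minimizer. Our counterexamples use identical quadratic losses.

- **Exact recovery.** For a rank-one minimizer, the condition-number threshold for spurious minima lies between $1+2q$ and $1+2/q$. Both bounds tend to $3$ as $k/r\to0$. For $r\ge5$, the threshold is also bounded by an absolute constant, however close $k$ is to $r$ (Theorem 4.2).
- **Failure from random initialization.** For every $\kappa>3$ and any fixed client ranks, we give a $2\times2$ instance on which a positive fraction of the components is permanently trapped, with probability tending to one as $r\to\infty$. The result covers the sketches and local steps of FSLoRA, for small initialization and small learning rates (Theorem 4.3).
- **Higher-rank minimizers.** For a minimizer of rank $\rho$, every second-order stationary point is positively correlated with it if $\kappa<2\sqrt{qk/\rho}$. A construction matches this bound asymptotically, including the constant $2$ (Theorem 4.4). At rank two, with $k>1$ and $r\ge5$, spurious minima occur for every $\kappa>1+6/(r-3)$ (Proposition 4.5).

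### 1.2 Related Works

**Landscapes of low-rank factorization:** At rank one, the sharp threshold is $\kappa=3$, equivalently a restricted isometry constant of $1/2$ (R. Y. Zhang et al., 2019; H. Zhang et al., 2021). Zhang (2022) proved the guarantee $\kappa<1+2\sqrt{r/\rho}$ for positive semidefinite factorizations, and McRae & Zhang (2026) established the sharp rectangular counterpart. The latter also show that extra rank can hurt when conditioning is assumed only on low-rank directions. Our losses are well conditioned in every direction. Our diagonal examples adapt the counterexamples of this literature, as does our use of curvature tests normal to the current factors.

**Landscapes of LoRA:** Jang et al. (2024) and B. Zhang et al. (2026) give conditions under which sufficient rank excludes spurious minima. Nguyen-Chi et al. (2026) obtain spurious minima at arbitrarily large rank using a nonconvex loss. These works do not involve sketching.

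**Dropout and sketched training:** Sketching is a fixed-cardinality form of dropout. Its explicit regularizer is known for matrix factorization and sensing (Cavazza et al., 2018; Arora et al., 2020), and Lemma 3.1 is a version of that calculation. The closest landscape result is due to Mianjy et al. (2018), who exclude spurious minima for tied weights, an isotropic loss, and a sufficiently small dropout rate. Shulgin & Richtárik (2023) analyze the bias of subnetwork training on quadratics. Our rank-one examples have no such bias, because every global minimizer of the sketched objective recovers the target exactly.

## 2 Problem Background

### 2.1 Federated Sketching LoRA

Let $\ell_i(W)$ be the loss of client $i\in[N]$ as a function of the adapter $W\in\mathbb R^{m\times n}$, with the frozen model absorbed into $\ell_i$. For $X=(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$, define

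$$
f(X)=\frac1N\sum_{i=1}^N\ell_i(BA),\qquad f^{\mathcal S}(X)=\mathbb E\,\ell_i(BSA).
$$

In the expectation, $i$ is a uniformly random client. The sketch $S=\operatorname{diag}(s_1,\dots,s_r)$ equals $r/k_i$ on a uniformly random set of $k_i$ indices and zero elsewhere. Thus $f$ is the loss of the deployed adapter, and $f^{\mathcal S}$ is the training objective.

In round $t$, each client receives a fresh sketch $S_i^t$. Starting from $X^t$, it takes $H$ gradient steps of size $\gamma_t$ on $\ell_i(BS_i^tA)$. The server averages the resulting factors to obtain $X^{t+1}$.

### 2.2 Why Not Simply Raise the Global Rank?

A *second-order stationary point* has zero gradient and a positive semidefinite Hessian. Such a point, or a local minimum, is *spurious* if it is not a global minimum.

Without sketching, spare rank excludes these points. For example, take a smooth convex loss $\ell$ on $2\times2$ matrices and $r\ge2$. At a stationary point with $\nabla\ell(BA)\ne0$, the equation $B^\top\nabla\ell(BA)=0$ implies that $\ker B$ contains a unit vector $\xi$. In the direction $(\theta p\xi^\top,\theta^{-1}\xi p'^\top)$, the second-order coefficient of the loss is $p^\top\nabla\ell(BA)p'+O(\theta^2)$. This can be made negative.

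With sketching, the same argument would need $BS\xi=0$ for every sketch. If $k<r$ and all columns of $B$ are nonzero, no such $\xi$ exists, however large $r$ is.

## 3 The Sketched Landscape

### 3.1 Component Formulation

Assume that at least one client has $k_i<r$, and set

$$
\frac1k=\frac1N\sum_{i=1}^N\frac1{k_i},\qquad q=\frac{r-k}{r-1}\in(0,1],\qquad \lambda=\frac qk.
$$

The ratio $r/k$ is the factor $\bar L/L$ in Theorem 4.4 of Fang et al. Write $\operatorname{av}$ for the average over $j\in[r]$, and define

$$
u_j=\sqrt r\,Be_j,\qquad v_j=\sqrt r\,A^\top e_j,\qquad Z_j=u_jv_j^\top.
$$

Then $W=BA=\operatorname{av}Z_j$ and $BSA=\operatorname{av}s_jZ_j$. Also, $\operatorname{av}s_j=1$ for every sketch.

**Lemma 3.1 (Second moments).** *For any matrices $Y_1,\dots,Y_r$ and any norm induced by an inner product,*

$$
\mathbb E\|\operatorname{av}s_jY_j\|^2=(1-\lambda)\|\operatorname{av}Y_j\|^2+\lambda\operatorname{av}\|Y_j\|^2. \tag{1}
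$$

All proofs are in Appendix A.

### 3.2 Quadratic Instances

In a *quadratic instance*, every client has the loss $\ell(W)=\frac12\|W-W^\star\|_{\mathcal Q}^2$. Here $\|Y\|_{\mathcal Q}^2=\langle Y,\mathcal QY\rangle$, and $\mathcal Q$ is self-adjoint with spectrum in $[1,\kappa]$. Lemma 3.1 and convexity give

$$
f^{\mathcal S}(X)=(1-\lambda)\ell(W)+\lambda\operatorname{av}\ell(Z_j)\ \ge\ \ell(W). \tag{2}
$$

Each component therefore faces its own rank-one problem. The weight $\lambda$ on these problems tends to $1/k$ as $r\to\infty$.

Let $E_a=e_ae_a^\top$. We call $\mathcal Q$ *split* if it preserves diagonal matrices and multiplies off-diagonal entries by $\kappa$. Put

$$
\alpha=\frac{\kappa+1}2,\qquad \beta=\frac{\kappa-1}2,\qquad \delta=\frac\beta\alpha.
$$

**Definition 3.2 (Basic instance).** The basic instance has $m=n=2$ and $W^\star=E_1$. Its operator is split and acts on the two diagonal entries by $\begin{pmatrix}\alpha&\beta\\ \beta&\alpha\end{pmatrix}$.

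By Section 2.2, unsketched LoRA has no spurious second-order stationary point on this instance at any rank of at least two.

## 4 Analysis

**Notations:** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

**Assumption 4.1.** Each $\ell_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2\ell_i\preceq LI$ and $\mu>0$. The losses have a common minimizer $W^\star$ of rank $\rho\ge1$. We set $\kappa=L/\mu$ and normalize $\ell_i(W^\star)=0$.

When $\rho=1$, taking every $Z_j=W^\star$ gives $f^{\mathcal S}=f=0$. Any failure in this case is a failure of optimization.

**Theorem 4.2 (Threshold for exact recovery).** *Let $k<r$.*

*(a) Under Assumption 4.1 with $\rho=1$ and $\kappa<1+2q$, every second-order stationary point of $f^{\mathcal S}$ is a global minimum and satisfies $BA=W^\star$.*

*(b) If $\kappa>1+2/q$, the basic instance has a spurious local minimum with $BA\ne W^\star$.*

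*(c) There is an absolute constant $\kappa_0$ with the following property. For every $r\ge5$, every choice of client ranks with $k<r$, and every $\kappa\ge\kappa_0$, some quadratic instance with $\rho=1$ has a spurious local minimum with $BA\neq W^\star$.*

**Technical highlights of Theorem 4.2:** Part (a) compares two estimates of the components' mass orthogonal to the target. Curvature gives an upper bound with coefficient $1/k$, while the variance of the sketch gives a lower bound with coefficient $\lambda$. Their ratio is $q$. Part (b) traps one component while the others fit the target. Part (c) writes the target as a locally rigid sum of five different rank-one matrices. Any positive $\lambda$ makes this representation suboptimal, yet the components cannot leave it by local descent.

The next theorem shows that the constant $3$ also governs trapping from a random initialization.

**Theorem 4.3 (Error floor of FSLoRA).** *Fix $\kappa>3$, client ranks $k_1,\dots,k_N$, and $H\ge1$. Run FSLoRA with exact local gradients on the basic instance. Let $B^0=0$, and draw the entries of $A^0$ independently and uniformly from $[-\sigma/\sqrt r,\sigma/\sqrt r]$.*

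*There is $\sigma_0=\sigma_0(\kappa,k)>0$ such that, for each $\sigma\in(0,\sigma_0]$, there are $c=c(\kappa,k,\sigma)>0$ and numbers $\varepsilon_r>0$ with the following property. For any deterministic learning rates $\gamma_t\ge0$ with $\sum_t\gamma_t^2\le\varepsilon_r$, with probability tending to one as $r\to\infty$, the iterates are bounded and*

$$
f^{\mathcal S}(X^t)\ge c,\qquad f(X^t)+\|\nabla f^{\mathcal S}(X^t)\|^2\ge c\qquad\text{for all }t,
$$

*while $H\sum_t\gamma_t\|\nabla f^{\mathcal S}(X^t)\|^2\le\kappa$. The probability bound is uniform over these learning rates.*

For example, take $T$ rounds with $\gamma_t=\sqrt{\varepsilon_r/T}$. Then

$$
\frac1T\sum_{t<T}\|\nabla f^{\mathcal S}(X^t)\|^2\le\frac{\kappa}{H\sqrt{\varepsilon_rT}},
\qquad
\frac1T\sum_{t<T}f(X^t)\ge c-\frac{\kappa}{H\sqrt{\varepsilon_rT}}.
$$

The stationarity measure decays as $T^{-1/2}$, while the deployed loss stays bounded away from its minimum of zero.

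**Theorem 4.4 (Threshold for positive correlation).** *Let $k<r$.*

*(a) Under Assumption 4.1, every second-order stationary point satisfies*

$$
\|W-W^\star\|^2\le\frac{\kappa^2\rho}{4qk}\|W^\star\|^2+\lambda\|W\|^2.
$$

*In particular, $\langle W,W^\star\rangle>0$ if $\kappa<2\sqrt{qk/\rho}$.*

*(b) Let $\rho\le k$ and $\nu=(k/(q\rho))^{1/4}$. Suppose that $r$ is a power of two with $r\ge\nu/\lambda$. For every $\kappa\ge2(1+\nu)^2$, some quadratic instance with a rank-$\rho$ minimizer has a local minimum with $\langle W,W^\star\rangle=0$.*

Let $r\to\infty$ through powers of two, and then let $k/\rho\to\infty$. Both thresholds become $(2+o(1))\sqrt{k/\rho}$.

**Proposition 4.5 (Rank-two minimizers).** *If $1<k<r$, $r\ge5$ and $\kappa>1+6/(r-3)$, some quadratic instance with $W^\star=I_2$ has a spurious local minimum.*

**Discussion:** Without sketching, $\kappa<1+2\sqrt{r/\rho}$ ensures exact recovery. With sketching, a square-root threshold survives for positive correlation, but the client rank replaces the global rank. For exact recovery of a rank-one target, even the benefit of the client rank disappears as $r$ grows.

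Suppose that all clients have rank $k\ge2$. Then $1+2/q<1+2\sqrt k$ exactly when $r>k+\sqrt k+1$. Beyond this global rank, FSLoRA has a strictly smaller threshold than ordinary federated LoRA at rank $k$. Theorem 4.2(c) also shows that sketching ratios tending to one do not restore the unsketched guarantee at large $r$.

## 5 Thresholds at the Reported Configurations

The table evaluates Theorem 4.2 at rank configurations from Fang et al. The entries are worst-case thresholds for rank-one minimizers, not measurements on language models. The last row assumes equal shares of the four client ranks.

| Client ranks | Global rank $r$ | Unsketched threshold $1+2\sqrt r$ | FSLoRA threshold |
|---|---|---|---|
| 8 | 8 | 6.66 | 6.66 (no sketching) |
| 8 | 16 | 9 | between 2.06 and 4.75 |
| 8 | 32 | 12.31 | between 2.54 and 3.59 |
| 8 | 64 | 17 | between 2.77 and 3.25 |
| 8, 16, 32, 48 | 64 | 17 | between 2.50 and 3.67 |

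## 6 Conclusion

Increasing the global rank does not upgrade the stationarity guarantee of FSLoRA to global optimality. For strongly convex losses with a common rank-one minimizer and fixed client ranks, spurious minima appear asymptotically at condition number $3$. Above that value, FSLoRA with small initialization and small steps can retain an error that no increase in global rank removes.

## Limitations

The bounds match asymptotically and leave a gap at finite $r$, which is widest when $q$ is small. We do not compute $\kappa_0$. The positive results require a common minimizer, and they do not assert that FSLoRA avoids saddle points. In Theorem 4.3, the admissible learning rates depend on $r$, and the floor $c$ is not quantified and may be small.

## References

- Arora, R., Bartlett, P., Mianjy, P., and Srebro, N. Dropout: Explicit forms and capacity control. arXiv:2003.03397, 2020.
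- Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Cavazza, J., Morerio, P., Haeffele, B., Lane, C., Murino, V., and Vidal, R. Dropout as a low-rank regularizer for matrix factorization. *AISTATS*, 2018.
- Fang, W., Han, D.-J., Yuan, L., Hosseinalipour, S., and Brinton, C. G. Federated sketching LoRA: A flexible framework for heterogeneous collaborative fine-tuning of LLMs. arXiv:2501.19389, 2025.
- Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- Jang, U., Lee, J. D., and Ryu, E. K. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.
- McRae, A. D. and Zhang, R. Y. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.
- Mianjy, P., Arora, R., and Vidal, R. On the implicit bias of dropout. *ICML*, 2018.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
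- Nguyen-Chi, L., Nguyen, Q., Nguyen-Cung, T., and Nguyen, B. T. How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343, 2026.
- Shulgin, E. and Richtárik, P. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.
- Sznitman, A.-S. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, 1991.
- Zhang, B., Fang, C., Ma, X., Teng, J., and Ma, Z. A fine-grained analysis of the LoRA fine-tuning landscape with implications for data selection. arXiv:2610.06542, 2026.
- Zhang, H., Bi, Y., and Lavaei, J. General low-rank matrix optimization: Geometric analysis and sharper bounds. arXiv:2104.10356, 2021.
- Zhang, R. Y. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.
- Zhang, R. Y., Sojoudi, S., and Lavaei, J. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. *JMLR*, 2019.

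## A Proof of the Theoretical Results

### A.1 Preliminaries

**Proof of Lemma 3.1.** We have $\mathbb Es_j^2=r/k=1+\lambda(r-1)$. Since $\sum_js_j=r$, exchangeability gives $\mathbb Es_js_l=1-\lambda$ for $j\ne l$. Expanding the square proves (1). ∎

Define

$$
\Delta=W^\star-BSA,\qquad G=-\nabla\ell_i(BSA),\qquad G_j=\mathbb E[s_jG].
$$

Stationarity of $f^{\mathcal S}$ means that $G_jv_j=0$ and $G_j^\top u_j=0$ for every $j$. At a stationary point, therefore,

$$
g:=\mathbb E\langle G,\Delta\rangle=\operatorname{av}\langle G_j,W^\star-Z_j\rangle=\operatorname{av}\langle G_j,W^\star\rangle. \tag{3}
$$

Under Assumption 4.1, strong convexity gives $g\ge\mu\mathbb E\|\Delta\|^2$.

**Lemma A.1.** *Under Assumption 4.1, every second-order stationary point satisfies $\|G_j\|_{\rm op}\le(L/k)\|Z_j\|$ for all $j$.*

*Proof.* Perturb only $(u_j,v_j)$, in the direction $(p,p')$. The second-order condition and $\mathbb Es_j^2=r/k$ give

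$$
2p^\top G_jp'\le\frac Lk\|pv_j^\top+u_jp'^\top\|^2.
$$

If $G_j\neq0$, its leading left and right singular vectors are orthogonal to $u_j$ and $v_j$, respectively. Take $p$ and $p'$ to be these vectors scaled by $\theta$ and $1/\theta$. Then $2\|G_j\|_{\rm op}\le(L/k)(\theta^2\|v_j\|^2+\theta^{-2}\|u_j\|^2)$. Take the infimum over $\theta>0$. ∎

For a quadratic instance,

$$
G_j=\mathcal Q\big(W^\star-(1-\lambda)W-\lambda Z_j\big). \tag{4}
$$

Expanding (2) around $X$ gives

$$
f^{\mathcal S}(X')-f^{\mathcal S}(X)=\frac{1-\lambda}2\|W'-W\|_{\mathcal Q}^2+\operatorname{av}\psi_j(Z_j'), \tag{5}
$$

where $\psi_j(Z')=\frac\lambda2\|Z'-Z_j\|_{\mathcal Q}^2-\langle G_j,Z'-Z_j\rangle$. Also, $\langle\nabla_Bf^{\mathcal S},B\rangle=\mathbb E\langle BSA-W^\star,BSA\rangle_{\mathcal Q}$, so

$$
2f^{\mathcal S}(X)=\langle W^\star-W,W^\star\rangle_{\mathcal Q}+\langle\nabla_Bf^{\mathcal S}(X),B\rangle. \tag{6}
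$$

In particular, a stationary point with $f^{\mathcal S}>0$ has $W\ne W^\star$.

**Lemma A.2 (Diagonal certificate).** *Let $\mathcal Q$ be split and $Z_j=zE_a$ with $z>0$. Suppose that $G_j$ is diagonal, $(G_j)_{aa}=0$, and $\|G_j\|_{\rm op}<\lambda\kappa z$. Then there is $c>0$ such that $\psi_j(Z')\ge c\|Z'-Z_j\|^2$ for all rank-one $Z'$ near $Z_j$. If these conditions hold for every $j$, then $X$ is a local minimum.*

*Proof.* Put $Y=Z'-Z_j$. Since $Z'$ has rank one, $Y_{bb}=Y_{ab}Y_{ba}/Z'_{aa}$ for $b\ne a$. Hence

$$
\langle G_j,Y\rangle\le\frac{\|G_j\|_{\rm op}}{2Z'_{aa}}\sum_{b\ne a}(Y_{ab}^2+Y_{ba}^2)\le\frac{\|G_j\|_{\rm op}}{2\kappa Z'_{aa}}\|Y\|_{\mathcal Q}^2.
$$

As $Z'\to Z_j$, the last coefficient tends to a number smaller than $\lambda/2$. The final assertion follows from (5). ∎

### A.2 Proof of Theorem 4.2(a)

After orthogonal changes of basis and rescaling, assume that $W^\star=e_1e_1^\top$, $\mu=1$ and $L=\kappa$. By increasing $L$ slightly if necessary, assume $\kappa>1$.

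Let $u_j'$ and $v_j'$ be $u_j$ and $v_j$ without their first coordinates. Set $w_j=(Z_j)_{11}$ and $y_j=\|u_j'\|\|v_j'\|$. Stationarity and Lemma A.1 imply

$$
e_1^\top G_je_1\le\|G_j\|_{\rm op}\operatorname{dist}(e_1,\mathbb Ru_j)\operatorname{dist}(e_1,\mathbb Rv_j)\le\frac\kappa k y_j.
$$

This includes the case $Z_j=0$, in which $G_j=0$. By (3),

$$
g\le\frac\kappa k\operatorname{av}y_j. \tag{7}
$$

Write $\Delta=\Delta_0+\Delta_1+\Delta_2$. Here $\Delta_0$ contains the $(1,1)$ entry, $\Delta_1$ the rest of the first row and column, and $\Delta_2$ the remaining block. Let $D=\Delta_0+\Delta_1/2$. With $P$ and $P'$ the projections orthogonal to $e_1$ in $\mathbb R^m$ and $\mathbb R^n$,

$$
\Delta-D=-\tfrac12(PBSA+BSAP').
$$

Stationarity therefore gives $\mathbb E\langle G,D\rangle=g$.

Smoothness and strong convexity imply $(\kappa+1)\langle G,\Delta\rangle\ge\kappa\|\Delta\|^2+\|G\|^2$ (Nesterov, 2004, Theorem 2.1.12). Insert $\|G\|^2\ge2\omega\langle G,D\rangle-\omega^2\|D\|^2$ with $\omega=2\kappa/(\kappa+1)$. Since $\omega^2=\kappa(1-\delta^2)$ and $\kappa+1-2\omega=(\kappa-1)\delta$, taking expectations yields

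$$
\frac{(\kappa-1)\delta}{\kappa}\,g\ \ge\ \mathbb E\Big[\delta^2\|\Delta_0\|^2+\frac{3+\delta^2}4\|\Delta_1\|^2+\|\Delta_2\|^2\Big].
$$

The bracket is a squared Euclidean norm of $\Delta=\operatorname{av}s_j(W^\star-Z_j)$, so Lemma 3.1 applies. The three blocks of $W^\star-Z_j$ have squared norms $(1-w_j)^2$, at least $2|w_j|y_j$, and $y_j^2$. Using $(3+\delta^2)/4\ge\delta$, we obtain

$$
\begin{aligned}
\frac{(\kappa-1)\delta}{\kappa}\,g
&\ge\lambda\operatorname{av}\big[\delta^2(1-w_j)^2+2\delta|w_j|y_j+y_j^2\big]\\
&\ge2\delta\lambda\operatorname{av}\big[(|1-w_j|+|w_j|)y_j\big]\ \ge\ 2\delta\lambda\operatorname{av}y_j.
\end{aligned}
$$

Together with (7), this gives $(\kappa-1-2q)\operatorname{av}y_j\ge0$. Thus $\operatorname{av}y_j=0$, and (7) gives $g\le0$. Hence $\Delta=0$ almost surely, so $f^{\mathcal S}=0$ and $BA=W^\star$. ∎

### A.3 Proof of Theorem 4.2(b)

Take $Z_1=\dots=Z_{r-1}=xE_1$ and $Z_r=zE_2$, where

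$$
h=1-(1-1/k)x,\qquad \lambda x=\big(1-(1-q)\delta^2\big)h,\qquad z=k\delta h.
$$

These linear equations have a solution with $h,x,z>0$. We have $(1-\lambda)/r=(1-q)/k$ and $(1-\lambda)(r-1)/r=1-1/k$. Substitution in (4), with $\alpha^2-\beta^2=\kappa$, gives

$$
\begin{aligned}
G_r&=\mathcal Q\operatorname{diag}(h,-\delta h)=(\kappa h/\alpha)E_1,\\
G_1&=(1-q)h\,\mathcal Q\operatorname{diag}(\delta^2,-\delta)=-(1-q)\beta(1-\delta^2)hE_2.
\end{aligned}
$$

The inequality $\|G_r\|_{\rm op}<\lambda\kappa z$ is equivalent to $q\beta>1$, which is the hypothesis. Moreover, $\|G_1\|_{\rm op}\le\beta\lambda x<\lambda\kappa x$. Lemma A.2 gives a local minimum. It is spurious because $W_{22}=z/r>0$. ∎

### A.4 Proof of Theorem 4.2(c)

All constants in this proof are absolute. It suffices to treat $\lambda\le\lambda_0$ for a small constant $\lambda_0$. Otherwise $q\ge\lambda>\lambda_0$, and part (b) applies for $\kappa\ge1+2/\lambda_0$.

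**A rigid decomposition.** Let $M=\mathbf1\mathbf1^\top-2I_3$. This matrix is symmetric and invertible, with entries $\pm1$. The six matrices $E_aM$ and $ME_a$ span the five-dimensional space

$$
\mathcal V=\big\{(M_{bc}(x_b+y_c))_{b,c}:x,y\in\mathbb R^3\big\}.
$$

Set $W^\star=E_1M$ and $(Y_1,\dots,Y_5)=(-E_2M,-E_3M,ME_1,ME_2,ME_3)$. The $Y_l$ have rank one, sum to $W^\star$, and form a basis of $\mathcal V$.

Let $\mathcal T_Z$ be the tangent space of the rank-one manifold at $Z$. We claim that $\mathcal T_{Y_l}\cap\mathcal V=\mathbb RY_l$. By transposition, it suffices to consider $E_aM$. If an element of $\mathcal V$ is tangent there, each of its rows $b\ne a$ is a multiple $\theta_b$ of row $a$ of $M$. Thus $x_b+y_c=\theta_bM_{ac}M_{bc}$. Subtracting these equations for the two rows $b,b'\ne a$ gives

$$
(x_b-x_{b'})M_{ac}=\theta_bM_{bc}-\theta_{b'}M_{b'c}\qquad\text{for all }c.
$$

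The rows of $M$ are independent, so $\theta_b=\theta_{b'}=0$. Then $y$ is constant and rows $b,b'$ vanish, which proves the claim.

Let $\Pi$ project onto $\mathcal V^\perp$. By the claim, the restriction of $\Pi$ to unit-norm rank-one matrices is an immersion at $Y_l/\|Y_l\|$. Let $\mathcal K_l$ consist of zero and the rank-one matrices within a small closed angle of $Y_l$. If this angle is small enough, every nonzero $Z\in\mathcal K_l$ satisfies

$$
\|\Pi Z\|\ge c\operatorname{dist}(Z,\mathbb RY_l),\qquad \|\Pi Y\|\ge c\|Y\|\quad\text{for }Y\in\mathcal T_Z,\ Y\perp Z. \tag{8}
$$

**A stationary point.** Take $\mathcal Q=I+(\kappa-1)\Pi$. Divide the components into five groups with proportions $\pi_l\ge1/9$. Minimize (2) subject to all components of group $l$ being equal to some $\hat Z_l\in\mathcal K_l$. A minimizer exists by coercivity.

The feasible choice $\hat Z_l=Y_l/\pi_l$ has value at most $C\lambda$. At the minimizer, therefore,

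$$
\|\hat Z_l-W^\star\|_{\mathcal Q}\le C,\qquad \|\Pi\hat Z_l\|\le C\kappa^{-1/2},\qquad \|W-W^\star\|\le C\sqrt\lambda.
$$

By (8) and the independence of the $Y_l$,

$$
\|\hat Z_l-Y_l/\pi_l\|\le C(\sqrt\lambda+\kappa^{-1/2}).
$$

For small $\lambda_0$ and large $\kappa$, each $\hat Z_l$ is interior to $\mathcal K_l$, with norm bounded above and below. Since $G_j$ is constant on each group, first-order optimality gives $G_jv_j=0$ and $G_j^\top u_j=0$ for every $j$.

Write $G_j=\Gamma+\lambda\mathcal Q(W^\star-Z_j)$, where $\Gamma$ does not depend on $j$. The second term has norm at most $C\lambda\sqrt\kappa$, so $\|\Gamma v_j\|\le C\lambda\sqrt\kappa\|v_j\|$. The directions of $v_j$ in groups $3,4,5$ are close to the three coordinate axes. It follows that $\|\Gamma\|$, and hence every $\|G_j\|$, is at most $C\lambda\sqrt\kappa$.

**Local minimality.** Along $(u_j+\epsilon p)(v_j+\epsilon p')^\top$, the function $\psi_j$ has no linear term. Its quadratic coefficient is $\frac\lambda2\|Y\|_{\mathcal Q}^2-p^\top G_jp'$, where $Y=pv_j^\top+u_jp'^\top$.

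Let $p_\perp$ and $p'_\perp$ be the parts of $p$ and $p'$ orthogonal to $u_j$ and $v_j$. Then $Y=xZ_j+Y^0$, where $Y^0=p_\perp v_j^\top+u_jp_\perp'^\top$ is orthogonal to $Z_j$ and $|x|\le C\|Y\|$. By (8),

$$
c\|Y^0\|\le\|\Pi Y\|+|x|\|\Pi Z_j\|\le C\kappa^{-1/2}\|Y\|_{\mathcal Q}.
$$

Consequently,

$$
|p^\top G_jp'|=|p_\perp^\top G_jp'_\perp|\le\frac{\|G_j\|\|Y^0\|^2}{2\|Z_j\|}\le C\lambda\kappa^{-1/2}\|Y\|_{\mathcal Q}^2.
$$

For $\kappa$ above an absolute constant, each $\psi_j$ therefore has a nondegenerate local minimum at $Z_j$ on the rank-one manifold. By (5), $X$ is a local minimum without the group constraints. Its components differ from $W^\star$, so $f^{\mathcal S}>0$. Equation (6) gives $W\ne W^\star$. ∎

### A.5 Proof of Theorem 4.3

We first trap a positive fraction of the components in the infinite-rank gradient flow. We then pass to finite rank by a standard coupling (Sznitman, 1991), and to FSLoRA by the ODE method (Benaïm, 1999). Both arguments are given below.

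The gradient flow of $f^{\mathcal S}$ is

$$
\dot u_j=G_jv_j,\qquad \dot v_j=G_j^\top u_j,\qquad G_j=-\lambda\nabla\ell(Z_j)-(1-\lambda)\nabla\ell(W). \tag{9}
$$

It conserves each *imbalance* $\|v_j\|^2-\|u_j\|^2$. Take $\sigma\le1/2$, so the initial imbalances are at most $1/2$. Take $r$ large enough that $\lambda\ge1/(2k)$.

**Step 1: A trap.** Let $Z^\circ=\delta E_2$. Then $-\nabla\ell(Z^\circ)=(\kappa/\alpha)E_1$, and $\kappa/\alpha<\kappa\delta$ because $\kappa>3$. Lemma A.2, applied with $\lambda=1$, shows that $Z^\circ$ is a nondegenerate local minimum of $\ell$ on the rank-one manifold.

Put $\phi=\ell-\ell(Z^\circ)$. For small $\eta>0$, let $\mathcal O$ be the connected component of $\{\phi<4\eta\}$ containing $Z^\circ$ in this manifold. Its closure is compact, contains no other critical point, and has $\phi\ge0$. Along (9),

$$
\frac d{d\tau}\phi(Z_j)=-\lambda\big(\|\nabla\ell(Z_j)v_j\|^2+\|\nabla\ell(Z_j)^\top u_j\|^2\big)+O(\|\nabla\ell(W)\|).
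$$

The pairs $(u,v)$ with $uv^\top\in\overline{\mathcal O}$, $\phi\ge\eta$ and imbalance in $[-1,1]$ form a compact set, on which the expression in parentheses is positive. Hence there is $\epsilon_0=\epsilon_0(\kappa,k)>0$ such that, for imbalances in $[-1,1]$,

$$
Z_j\in\mathcal O,\quad \phi(Z_j)\ge\eta,\quad \ell(W)\le3\epsilon_0\quad\Longrightarrow\quad\frac d{d\tau}\phi(Z_j)\le0. \tag{10}
$$

**Step 2: The infinite-rank flow reaches a small loss.** In (9), replace $j$ by a uniform variable $\xi\in[-1,1]^2$, the average by $\mathbb E_\xi$, and $\lambda$ by $1/k$. Start from $u=0$ and $v=\sigma\xi$. This is an ODE on the continuous functions of $\xi$, and its vector field is Lipschitz on bounded sets.

The energy $F=(1-\lambda)\ell(W)+\lambda\mathbb E_\xi\ell(Z)$ is nonincreasing, so $W$ is bounded. Also,

$$
\frac d{d\tau}(\|u\|^2+\|v\|^2)=4\langle G,Z\rangle\le C\|Z\|-4\lambda\|Z\|^2\le C',
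$$

so the solution exists for all time.

In Steps 2 and 3, subscripts denote coordinates. Symmetry under a sign change of the second coordinate makes $W$ diagonal. For $\{a,b\}=\{1,2\}$, it follows that

$$
\dot u_a=G_{aa}v_a-\lambda\kappa v_b^2u_a,\qquad \dot v_a=G_{aa}u_a-\lambda\kappa u_b^2v_a. \tag{11}
$$

We claim that, for every $\epsilon>0$ and all sufficiently small $\sigma$, the energy eventually falls below $\epsilon$.

Let $p_a=|u_a|+|v_a|$, $P_a=\sup_\xi p_a$, and $P=\max(P_1,P_2)$. Fix a small constant $p_0$, and let $\tau_1$ be the first time at which $P=p_0$. Before then, $G_{11}=\alpha+O(P^2)$ and $G_{22}=\beta+O(P^2)$ are positive. By (11), $u_a$ and $v_a$ retain the sign of $\xi_a$, and

$$
\dot p_1=(\alpha+O(P^2))p_1,\qquad \dot p_2=(\beta+O(P^2))p_2.
$$

Choose $p_0$ so that the error terms are at most $1/4$ in absolute value. Since $\alpha-\beta=1$, we get $P_2\le e^{-\tau/2}P_1$. Moreover, $P_1$ grows at exponential rate at least one. Thus $\tau_1$ is finite and $\int_0^{\tau_1}P^2\le p_0^2$. After decreasing $p_0$ if necessary, integration gives

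$$
p_0|\xi_1|/2\le p_1(\tau_1,\xi)\le p_0.
$$

As $\sigma\to0$, we have $\tau_1\to\infty$, so $P_2(\tau_1)\to0$. The imbalances also tend to zero uniformly. The state at $\tau_1$ is therefore within $o(1)$, in supremum norm, of a state

$$
u=v=x(\xi)e_1,\qquad p_0|\xi_1|/4\le|x(\xi)|\le1.
$$

From any such state, the flow stays on the first axis. With $z=x^2$ and $\bar z=\mathbb E_\xi z$, it obeys

$$
\dot z=2\alpha\big(1-(1-\lambda)\bar z-\lambda z\big)z.
$$

This equation preserves $z\le1/\lambda$. It also preserves $\bar z\le1$, because $\dot{\bar z}\le2\alpha(1-\bar z)\bar z$. Hence $\dot z\ge2\alpha\lambda(1-z)z$. Comparison with this logistic equation gives

$$
\mathbb E_\xi|z-1|\le2\mathbb E_\xi(1-z)_+\longrightarrow0,
$$

uniformly over these initial states. Their energy is thus below $\epsilon/2$ after a time independent of $\sigma$. These solutions are uniformly bounded, so Grönwall's inequality proves the claim.

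**Step 3: A positive fraction enters the trap.** By (11), the component with $\xi=(0,1/2)$ has the form $zE_2$ at all times. Once $F<\epsilon$,

$$
\dot z=(u_2^2+v_2^2)\big(\lambda\alpha(\delta-z)+O(\sqrt\epsilon)\big).
$$

Conservation of imbalance gives $u_2^2+v_2^2\ge\sigma^2/4$. Therefore $\limsup_{\tau\to\infty}|z-\delta|\le C(\kappa,k)\sqrt\epsilon$.

Choose $\epsilon<\epsilon_0$ small enough in terms of $\kappa$ and $k$, and let Step 2 determine $\sigma_0$. For each $\sigma\le\sigma_0$, there is a time $\tau_2$ at which $F<\epsilon_0$ and this component lies in $\mathcal O\cap\{\phi<\eta\}$. By continuity, the same holds for all $\xi$ in a closed disc of probability $2\pi_0>0$.

**Step 4: Finite rank.** Let $\xi^{(j)}=v_j(0)/\sigma$. The infinite-rank trajectories with these labels are independent. They solve the finite system (9) up to an error bounded by

$$
C\big(|\lambda-1/k|+\|\operatorname{av}Z(\tau,\xi^{(j)})-\mathbb E_\xi Z(\tau,\xi)\|\big).
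$$

The integral of this error over $[0,\tau_2]$ has expectation $O(r^{-1/2})$. In the maximum norm over components, the finite vector field is Lipschitz on bounded sets, uniformly in $r$. By Grönwall's inequality, the maximum deviation on $[0,\tau_2]$ tends to zero in probability.

Thus, with probability tending to one, the finite flow at time $\tau_2$ has $f^{\mathcal S}<\epsilon_0$ and at least $\pi_0r$ components in $\mathcal O\cap\{\phi<\eta\}$. Set $c_1=\pi_0\ell(Z^\circ)/(4k)>0$. By (2) and monotonicity, $f^{\mathcal S}\ge2c_1$ throughout $[0,\tau_2]$.

**Step 5: Sketches and local steps.** Fix $r$ and an initialization in the preceding event. Let $\mathcal C$ be the set on which $f^{\mathcal S}\le\ell(0)+1$ and all imbalances lie in $[-1,1]$. It is compact by (2). For $X^t\in\mathcal C$ and $\gamma_t\le1$, one round satisfies

$$
X^{t+1}=X^t-H\gamma_t\big(\nabla f^{\mathcal S}(X^t)+\zeta_t\big)+O_r(\gamma_t^2).
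$$

Here $\zeta_t$ is bounded and has conditional mean zero, and $O_r$ may depend on all fixed parameters. For any polynomial $\Phi$, Taylor's formula gives

$$
\Phi(X^t)=\Phi(X^0)-H\sum_{s<t}\gamma_s\langle\nabla\Phi,\nabla f^{\mathcal S}\rangle(X^s)+e_t^\Phi \tag{12}
$$

up to and including the first exit from $\mathcal C$. The error is a martingale with increments $O_r(\gamma_t)$, plus a sum of terms $O_r(\gamma_t^2)$. Doob's inequality yields $\mathbb E\sup_t|e_t^\Phi|=O_r(\sqrt{\varepsilon_r})$.

Apply this to the coordinates, the imbalances, $f^{\mathcal S}$, and each $\phi(Z_j)$. Given $\omega>0$, choose $\varepsilon_r\le\omega^2$ so that all these errors are at most $\omega$ with probability at least $1-1/r$. We work on this event and take $\omega$ sufficiently small in terms of $r$.

In (12), the imbalances have zero drift and $f^{\mathcal S}$ has nonpositive drift. The iterates therefore never leave $\mathcal C$, and

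$$
H\sum_t\gamma_t\|\nabla f^{\mathcal S}(X^t)\|^2\le\ell(0)+1\le\kappa.
$$

Assign to round $t$ the time $H\sum_{s<t}\gamma_s$. The coordinate equations and Grönwall's inequality keep the iterates within $O_r(\omega)$ of the flow through the first round $t_*$ whose time reaches $\tau_2$. In particular, $f^{\mathcal S}\ge c_1$ up to $t_*$, or forever if no such round exists.

At $t_*$, we have $f^{\mathcal S}\le2\epsilon_0$, and at least $\pi_0r$ components lie in $\mathcal O\cap\{\phi<2\eta\}$. By (12), $\ell(W)\le f^{\mathcal S}\le3\epsilon_0$ in all later rounds.

Each of these components remains in the compact set $\mathcal O\cap\{\phi\le3\eta\}$, by induction. Indeed, one step of length $O_r(\omega)$ from that set stays in $\mathcal O$. After the last round with $\phi<2\eta$, the drift of $\phi$ is nonpositive by (10). Equation (12) then bounds $\phi$ by $2\eta+O_r(\omega)\le3\eta$. Hence $f^{\mathcal S}(X^t)\ge c_1$ for all $t$.

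Finally, on $\mathcal C$ we have $\|B\|^2\le1+\operatorname{av}\|Z_j\|\le C(\kappa,k)$. Equation (6) gives

$$
2c_1\le C'(\kappa,k)\big(\sqrt{f(X^t)}+\|\nabla f^{\mathcal S}(X^t)\|\big).
$$

This proves the remaining inequality, with $c$ independent of $r$. ∎

### A.6 Proof of Theorem 4.4

**(a)** Strong convexity, (3) and Lemma A.1 give $\mathbb E\|\Delta\|^2\le(\kappa/k)\|W^\star\|_*\operatorname{av}\|Z_j\|$. Expanding the left side by (1), we obtain

$$
\|W-W^\star\|^2-\lambda\|W\|^2\le\operatorname{av}\Big[\frac\kappa k\|W^\star\|_*\|Z_j\|-\lambda\|Z_j\|^2\Big]\le\frac{\kappa^2\|W^\star\|_*^2}{4qk}.
$$

Now use $\|W^\star\|_*^2\le\rho\|W^\star\|^2$. If $\langle W,W^\star\rangle\le0$, the left side is at least $\|W^\star\|^2$, which forces $\kappa\ge2\sqrt{qk/\rho}$.

**(b)** Since $1\le\nu/\lambda\le r$ and $r$ is a power of two, some divisor $d$ of $r$ satisfies $D:=\lambda d\in[\nu,2\nu]$. In dimension $\rho+d$, define

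$$
W^\star=\frac1{\sqrt\rho}\sum_{a\le\rho}E_a,\qquad \Psi=W^\star+\sqrt\lambda\sum_{a>\rho}E_a.
$$

Then $\|\Psi\|^2=1+D$. Let $\mathcal Q$ be split, acting on diagonal matrices by

$$
\mathcal QY=Y+\frac{\kappa-1}{1+D}\langle Y,\Psi\rangle\Psi.
$$

Its eigenvalues are $1$ and $\kappa$. For each $a>\rho$, take $r/d$ components equal to $zE_a$, where $z=x/\sqrt\lambda$. Choose $x\in(0,1)$ to solve

$$
\chi:=\frac{(\kappa-1)(1-x)}{1+D}=x\Big(1+\frac{1-\lambda}D\Big). \tag{13}
$$

Clearly $\langle W,W^\star\rangle=0$. For a component $zE_a$, equation (4) becomes

$$
G_j=W^\star-(1-\lambda)W-\lambda zE_a+\chi\Psi.
$$

By (13), its $a$-th diagonal entry is zero. Its other diagonal entries beyond position $\rho$ equal $\lambda z<\lambda\kappa z$, and its first $\rho$ entries equal $(1+\chi)/\sqrt\rho$. Lemma A.2 therefore applies if $(1+\chi)/x<\kappa\sqrt{\lambda\rho}=\kappa/\nu^2$.

Our hypotheses give $\kappa-1\ge(1+2\nu)^2/2\ge(1+D)^2/2$. By (13),

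$$
\frac{1+\chi}x\le2+\frac1D+\frac{(1+D)^2}{D(\kappa-1)}\le2+\frac3\nu<2\Big(1+\frac1\nu\Big)^2\le\frac\kappa{\nu^2}.
$$

This proves local minimality. ∎

### A.7 Proof of Proposition 4.5

Let $\mathcal Q$ be split and equal to the identity on diagonal matrices. For $a\in\{1,2\}$, take $n_a$ components equal to $z_aE_a$, where

$$
n_1+n_2=r,\qquad \pi_a=\frac{n_a}r,\qquad z_a=\frac1{\lambda+(1-\lambda)\pi_a}.
$$

By (4), a component of group $a$ has $G_j=\lambda z_bE_b$, where $b\ne a$. Choose $n_1-n_2\in\{2,3\}$. Then

$$
1\le\frac{z_2}{z_1}\le\frac{n_1}{n_2}\le\frac{r+3}{r-3}<\kappa,
$$

so Lemma A.2 gives a local minimum. By (2), its value is

$$
1-\frac12\sum_{a=1}^2\frac{\pi_a}{\lambda+(1-\lambda)\pi_a}.
$$

Since $1<k<r$, we have $0<\lambda<1$, and each summand is strictly concave in $\pi_a$. The same construction with group sizes $(n_1-1,n_2+1)$ thus has a strictly smaller value. The local minimum is spurious. ∎
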